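# Joint Convergence in Sample Size and Iteration Number of an SAA Nonlinear Lagrange Algorithm for Constrained Minimax Stochastic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the SAA (sample average approximation) nonlinear Lagrange algorithm of Wang, He and Wu when the sample size $N$ and the iteration number $k$ grow together. The analysis is local: the penalty parameter is fixed and small, the subproblems are solved on a small ball, and the start is near a KKT solution satisfying the strong second-order sufficient condition. Neither linear independence nor strict complementarity is assumed. The error of the last iterate is shown to be $O(1/k+\varepsilon_N)$ once the sampling error $\varepsilon_N$ is small. The bound holds for all $k$ if the multiplier set is bounded and the second-order condition holds throughout it. Without any constraint qualification, it holds for $k$ up to a small multiple of $1/\varepsilon_N$. Under a second moment condition, the primal–dual iterates converge with probability one when $k=o(\sqrt{N/\ln\ln N})$. This order is sharp whenever the noise has a nonzero component parallel to the multiplier set.

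## 1. Introduction

Minimax models with expectation constraints arise when the worst of several expected costs has to be controlled under requirements that hold on average. The problem studied here is

$$
\min\ T(x):=\max_{i\in M}F_i(x)\quad\text{s.t.}\quad G_j(x)\le 0\ (j\in P),\qquad H_l(x)=0\ (l\in Q),\tag{1}
$$

where $x\in\mathbb R^n$, the index sets $M,P,Q$ are finite and disjoint, and $F_i,G_j,H_l$ are the expectations of $f_i(x,\xi)$, $g_j(x,\xi)$, $h_l(x,\xi)$. No convexity is assumed. Two obstacles are the nonsmoothness of $T$ and the cost of evaluating the expectations.

The first obstacle is addressed by the nonlinear Lagrange function $t\ln\phi$ of [1, 2]. Here $t>0$ is a penalty parameter, $\lambda=(u,v,y)$ is a multiplier, $z$ estimates the optimal value, and

$$
\phi(x;\lambda,z)=\sum_{i\in M}u_ie^{(F_i(x)-z)/t}+\sum_{j\in P}v_j\big(e^{G_j(x)/t}-1\big)+\frac1t\sum_{l\in Q}\Big(y_l+\frac{H_l(x)}{2t}\Big)H_l(x).\tag{2}
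$$

We state the corresponding method in local form, on a closed ball $B$ of radius $\rho$ about the solution $x^*$ of interest, and omit the stopping test.

**Algorithm 1.**

*Step 1.* Choose $t>0$, $z^0\in\mathbb R$ and $\lambda^0=(u^0,v^0,y^0)$ with $u^0>0$, $\sum_iu_i^0=1$, $v^0>0$. Set $k=0$.

*Step 2.* Find a minimizer $x^k$ of $t\ln\phi(\cdot\,;\lambda^k,z^k)$ on $B$.

*Step 3.* Compute

$$
\begin{aligned}
z^{k+1}&=t\ln\sum_{i\in M}u_i^ke^{F_i(x^k)/t},& u_i^{k+1}&=u_i^ke^{(F_i(x^k)-z^{k+1})/t},\\
v_j^{k+1}&=v_j^ke^{G_j(x^k)/t},& y_l^{k+1}&=y_l^k+H_l(x^k)/t .
\end{aligned}\tag{3}
$$

*Step 4.* Increase $k$ by one and go to Step 2.

For the second obstacle, Wang, He and Wu [1] replace the expectations by averages over $N$ observations. Their main result, [1, Theorem 7], asserts local convergence with probability one as $N\to\infty$ and $k\to\infty$, under linear independence, strict complementarity and second-order sufficiency. Its proof lets $N\to\infty$ for fixed $k$ and then invokes the convergence of Algorithm 1. It therefore treats an iterated limit. It gives no rate, and it does not say how many iterations may be performed with a given sample.

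Other work covers neighboring questions. With exact data, the quadratic augmented Lagrangian method converges locally without a constraint qualification [3, 4]. With persistent errors, it is input-to-state stable around an isolated primal–dual solution [5]. For convex objectives and noisy linear constraints, early stopping regularizes multiplier and primal–dual methods [6, 7]. The classical SAA theory [8] concerns solutions of the sampled problem rather than iterates. Without a constraint qualification that problem can be infeasible, and consistency is restored in [9] by relaxing the constraints. The recent method of [10] finds approximate second-order stationary points, using a constraint regularity condition, increasing penalties and safeguarded multiplier steps.

This paper keeps the penalty fixed and the update (3) unchanged, and allows the multiplier to be nonunique. Under the strong second-order sufficient condition, Theorem 9 gives the following local results.

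* The last iterate has error $O(1/k+\varepsilon_N)$, with a geometric term in place of $1/k$ under strict complementarity. No constraint qualification is needed while $k\varepsilon_N$ is small.
* If the multiplier set is bounded and the second-order condition holds at each of its points, the bound holds for all $k$. Then $N$ and $k$ may tend to infinity in any manner. This case contains the intended setting of [1].
* Under a second moment condition, the multipliers converge for iteration budgets $o(\sqrt{N/\ln\ln N})$. If the noise has a component parallel to the multiplier set, they fail to converge for every budget of at least that order.

To our knowledge, neither the uniform bound nor the threshold was known. The difficulty is that the sampling error is repeated at every iteration. It pushes the multipliers along the multiplier set, possibly toward its boundary, where the exponential update degenerates.

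We use the entropy distance, as is customary for exponential multiplier methods [11]. It is combined with two estimates that remain uniform at the boundary. One is an entropic analogue of the uniform bound for scaled projections [12]. The other is a variant of the boundedness theorem for successive projections onto hyperplanes [13, 14].

Section 2 contains the assumptions and these two estimates. Section 3 proves the convergence results, Section 4 shows their sharpness by examples, and Section 5 concludes.

## 2. Preliminaries

Put $I=M\cup P\cup Q$, $I_+=M\cup P$, $c(x,\xi)=(f,g,h)(x,\xi)$ and $c(x)=(F,G,H)(x)$. Let $\mathbf 1_M$ be the indicator vector of $M$. For a feasible point $x^*$ write

$$
z^*=T(x^*),\qquad a_i=\nabla c_i(x^*),\qquad \sigma=z^*\mathbf 1_M-c(x^*).
$$

Then $\sigma\ge0$, and the index $i$ is active if $\sigma_i=0$. Let $\Delta$ be the set of $\lambda\in\mathbb R^I$ with $\lambda_i\ge0$ on $I_+$ and $\sum_{i\in M}\lambda_i=1$. Let $\Delta^\circ$ be its subset with $\lambda_i>0$ on $I_+$. The set of KKT multipliers is the polyhedron

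$$
\Lambda=\Big\{\mu\in\Delta:\ \sum_{i\in I}\mu_ia_i=0,\ \langle\sigma,\mu\rangle=0\Big\}.
$$

Let $V=\operatorname{span}(\Lambda-\Lambda)$, with orthogonal projector $P_V$.

For $\mu\in\Lambda$, set $\bar a=\sum_{i\in M}\mu_ia_i$. Set $\tilde a_i=a_i-\bar a$ for $i\in M$, and $\tilde a_i=a_i$ otherwise. Set $\omega_i=\mu_i$ on $I_+$ and $\omega_i=1$ on $Q$. Define

$$
A(\mu)=\sum_{i\in I}\mu_i\nabla^2c_i(x^*),\qquad \Gamma(\mu)=\sum_{i\in I}\omega_i\tilde a_i\tilde a_i^T .
$$

Since $\bar a=-\sum_{i\in P\cup Q}\mu_ia_i$, we have

$$
\ker\Gamma(\mu)=\{d:\ a_i^Td=0\text{ whenever }\omega_i>0\},\qquad \bar a\perp\ker\Gamma(\mu).\tag{4}
$$

The *strong second-order sufficient condition* at $\mu$ says that $A(\mu)$ is positive definite on this subspace. By Finsler's lemma, it holds if and only if, for all small $t>0$, $\mu$ belongs to

$$
\Lambda_t=\{\mu\in\Lambda:\ \Gamma(\mu)+2tA(\mu)\succ0\}.
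$$

The sets $\Lambda_t$ are relatively open in $\Lambda$ and grow as $t$ decreases.

Our standing assumptions are as follows.

(a) The functions $c(\cdot,\xi)$ and $c(\cdot)$ are twice continuously differentiable near a closed ball $B_0\supset B$ centered at $x^*$, and $c(x,\cdot)$ is measurable.

(b) $\mathbb E\sup_{x\in B_0}\|c(x,\xi)\|<\infty$.

(c) The observations $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.

(d) The point $x^*$ is feasible and $\lambda^*\in\Lambda$.

(e) The strong second-order sufficient condition holds at $\lambda^*$.

Two more assumptions are used only where stated.

(f) The set $\Lambda$ is bounded, and the strong second-order sufficient condition holds at each of its points.

(g) $\mathbb E\big[\|c(x^*,\xi)\|^2+\|\nabla c(x^*,\xi)\|^2+\sup_{x\in B_0}\|\nabla^2c(x,\xi)\|^2\big]<\infty$.

Boundedness of $\Lambda$ is the dual form of the Mangasarian–Fromovitz condition. Under (f), compactness gives $\Lambda_t=\Lambda$ for all small $t$.

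Let $\hat c_N(x)=N^{-1}\sum_{s=1}^Nc(x,\xi_s)$ and $e_N=\hat c_N(x^*)-c(x^*)$. We measure the sampling error by

$$
\varepsilon_N=\min\{\alpha_N+\beta_N,\sqrt{\alpha_N}\},\qquad \alpha_N=\sup_B\|\hat c_N-c\|,\quad \beta_N=\sup_B\|\nabla\hat c_N-\nabla c\| .
$$

If $\varepsilon_N\le1$, then $\|e_N\|\le\alpha_N\le\varepsilon_N$. By (a)–(c) and the uniform law of large numbers [8], $\alpha_N\to0$ with probability one, and hence so does $\varepsilon_N$.

Under (g), the random function $(c,\nabla c)(\cdot,\xi)$ is square integrable in the supremum norm and has a square integrable Lipschitz constant. Such a function on a Euclidean ball satisfies the central limit theorem in that norm, by the Jain–Marcus theorem. A square integrable Banach space valued variable satisfying the central limit theorem also satisfies the law of the iterated logarithm. Both results are in [15]. Thus (g) implies

$$
\varepsilon_N=O_p(N^{-1/2}),\qquad \varepsilon_N=O(1/\nu_N)\ \text{with probability one},\qquad \nu_N:=\sqrt{N/\ln\ln N}.\tag{5}
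$$

**Definition 2.** Let $\psi(\lambda)=\sum_{i\in I_+}(\lambda_i\ln\lambda_i-\lambda_i)+\frac12\sum_{i\in Q}\lambda_i^2$, with $0\ln0=0$. For $\lambda\in\Delta^\circ$, $\mu\in\Delta$ and $\vartheta\in\mathbb R^I$, put

$$
\theta(\lambda)=\nabla\psi(\lambda)=(\ln u,\ln v,y),\qquad D(\mu,\lambda)=\psi(\mu)-\psi(\lambda)-\langle\theta(\lambda),\mu-\lambda\rangle,
$$

$$
\Pi(\vartheta)=\arg\min_{\mu\in\Lambda}\{\psi(\mu)-\langle\vartheta,\mu\rangle\},\qquad \pi(\lambda)=\Pi(\theta(\lambda)).
$$

Thus $\pi(\lambda)$ minimizes $D(\cdot,\lambda)$ on $\Lambda$. Since $\psi$ is strictly convex and superlinear, $\Pi$ is well defined. It is continuous, being the gradient of a finite convex function, and it depends only on $P_V\vartheta$. Strong convexity of $\psi$ on bounded sets gives

$$
\|\Pi(\vartheta)-\Pi(\vartheta')\|\le C\|P_V(\vartheta-\vartheta')\|\tag{6}
$$

whenever both values lie in a given bounded set. Here and below, $C$ and $\gamma$ denote positive constants that may change from line to line.

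We also use Hoffman's bound [16]: the distance to the solution set of a consistent linear system is at most a constant times the residual.

**Lemma 3.** *There are $C,\delta_0>0$ such that every $\lambda\in\Delta^\circ$, with $\varrho=\operatorname{dist}(\lambda,\Lambda)$, satisfies*

(i) $\|\pi(\lambda)-\lambda\|\le C\varrho$;

(ii) $D(\pi(\lambda),\lambda)\le C\varrho$ *if* $\varrho\le\delta_0$.

*Proof.* Assume $\varrho>0$. Let $\mu$ be the point of $\Lambda$ nearest to $\lambda$, and write $\pi=\pi(\lambda)$.

(i) Let $U$ be the null space of the equations defining $\Lambda$. An elementary vector of $U$ is a nonzero vector of minimal support. There are finitely many up to scaling, so each satisfies $\|b\|\le C|b_i|$ whenever $b_i\neq0$. By the conformal decomposition theorem [17], $\pi-\mu$ is a sum of at most $|I|$ elementary vectors $b$, each satisfying $b_i(\pi_i-\mu_i)>0$ on its support.

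For such a summand, $\pi-\tau b\in\Lambda$ for $0\le\tau\le1$. Suppose that $b_i(\pi_i-\lambda_i)>0$ on the whole support of $b$. Then a small $\tau>0$ moves every affected coordinate toward $\lambda_i$ and decreases the separable function $D(\cdot,\lambda)$, which is impossible. Hence, for some $i$ in the support, $\pi_i$ lies between $\mu_i$ and $\lambda_i$. This gives $|b_i|\le|\pi_i-\mu_i|\le\varrho$, so $\|b\|\le C\varrho$. Summing proves (i).

(ii) Let $S=\{i\in I_+:\lambda_i\le\varrho\}$, so that $\sum_{i\in S}\mu_i\le2|I|\varrho$. The linear program $\min_{\mu'\in\Lambda}\sum_{i\in S}\mu'_i$ attains its value, and there are finitely many sets $S$. For small $\delta_0$ this value must therefore be zero. Hoffman's bound gives $\mu'\in\Lambda$ with $\mu'_S=0$ and $\|\mu'-\lambda\|\le C\varrho$. The inequality

$$
p\ln(p/q)-p+q\le(p-q)^2/q\qquad(p\ge0,\ q>0)\tag{7}
$$

now yields $D(\mu',\lambda)\le\sum_{i\in S}\lambda_i+C\varrho^2/\varrho+C\varrho^2\le C\varrho$. □

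The next lemma is modeled on [13, 14]. It treats implicit steps of which only the signs are known.

**Lemma 4.** *Let $(b_l)_{l\in J}$ be finitely many vectors in a Euclidean space. There is $C$ with the following property. Suppose that, for $i\le k<j$,*

$$
R_{k+1}=R_k-\sum_{l\in J}\tau_{kl}b_l,\qquad \tau_{kl}\,(b_l^TR_{k+1}-\zeta_{kl})\ge0,\qquad|\zeta_{kl}|\le\epsilon .
$$

*Then $\|R_j\|\le\|R_i\|+C\epsilon$.*

*Proof.* We may assume that $\epsilon>0$ and that some $b_l\ne0$. Let $\mathcal U$ be the finite family of subspaces spanned by subsets of the $b_l$, including $\{0\}$. Put $b=\max_l\|b_l\|$ and

$$
\beta=\min\{\operatorname{dist}(b_l,U):U\in\mathcal U,\ b_l\notin U\}>0 .
$$

Choose $0=\kappa_0<\kappa_1<\cdots$ with $\beta\sqrt{\kappa_{s+1}-\kappa_s}>b\sqrt{\kappa_s}+1$, and define

$$
\Phi(R)=\max_{U\in\mathcal U}\{\operatorname{dist}(R,U)^2+\kappa_{\dim U}\,\epsilon^2\}.
$$

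Since $\|R\|^2\le\Phi(R)\le\|R\|^2+C\epsilon^2$, it suffices to show that $\Phi(R_{k+1})\le\Phi(R_k)$.

Let $U$, of dimension $s$, attain the maximum at $R_{k+1}$. Write $R_{k+1}=R'+R''$ with $R'\perp U$ and $R''\in U$. Comparison with $\{0\}$ gives $\|R''\|\le\sqrt{\kappa_s}\,\epsilon$. If $b_l\notin U$, comparison with $U+\mathbb Rb_l$ gives

$$
(b_l^TR')^2/\operatorname{dist}(b_l,U)^2\ge(\kappa_{s+1}-\kappa_s)\epsilon^2 .
$$

Hence $|b_l^TR'|>|b_l^TR''-\zeta_{kl}|$. So $b_l^TR'$ and $b_l^TR_{k+1}-\zeta_{kl}$ have the same nonzero sign, and $\tau_{kl}b_l^TR'\ge0$. If $b_l\in U$, then $b_l^TR'=0$.

It follows that $\langle R',R_k\rangle\ge\|R'\|^2$. Thus $\operatorname{dist}(R_k,U)\ge\|R'\|$, as required. □

## 3. The SAA Nonlinear Lagrange Algorithm and Its Joint Convergence

The method to be analyzed is the local form of [1, Algorithm 4].

**Algorithm 5.** Choose $N$ and run Algorithm 1 with $\hat c_N$ in place of $c=(F,G,H)$. Denote the resulting version of (2) by $\hat\phi$, and the iterates by $x_N^k,\lambda_N^k,z_N^k$. Any minimizer may be taken in Step 2; for statements in probability or in distribution, the choice is assumed measurable.

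Lemmas 6 and 7 and Theorem 8 are deterministic. In them the sample may change from one iteration to the next, provided that its error is at most a fixed number $\varepsilon\ge0$. Algorithm 1 is the case $\varepsilon=0$. We suppress $N$ and write

$$
d_k=x^k-x^*,\quad w_k=z^k-z^*,\quad \ell_k=\langle\sigma,\lambda^k\rangle,\quad \theta^k=\theta(\lambda^k),\quad\pi_k=\pi(\lambda^k),
$$

$$
r_k=\operatorname{dist}(\lambda^k,\Lambda)+|w_k|,\qquad W_k=D(\pi_k,\lambda^k)+\frac{w_k^2}{2t^2}.
$$

The multiplier update becomes

$$
t(\theta^{k+1}-\theta^k)=\hat c(x^k)-z^{k+1}\mathbf 1_M.\tag{8}
$$

We have $0\le\ell_k\le Cr_k$, and each inactive multiplier is $O(\ell_k)$. Lemma 3 and strong convexity give

$$
r_k^2\le CW_k\ \text{ for $\lambda^k$ in a bounded set},\qquad W_k\le Cr_k\ \text{ for small }r_k.\tag{9}
$$

Fix $t$ and a nonempty compact set $K\subset\Lambda_t$. For $\mu\in K$, the function $\phi(\cdot\,;\mu,z^*)$ has value $1$ and gradient $0$ at $x^*$. Its Hessian there is

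$$
t^{-2}\big(\Gamma(\mu)+tA(\mu)+\bar a\bar a^T\big)\succ0 .
$$

Hence, for all small $\rho$, the function $\phi(\cdot\,;\lambda,z)$ is at least $1/2$ and uniformly strongly convex on $B$ for $(\lambda,z)$ near $K\times\{z^*\}$. Fix such a $\rho$. Constants may depend on $c,t,K,\rho$, but not on the sample or the iteration number.

**Lemma 6.** *There is $\delta_1>0$ such that, if $\pi_k\in K$ and $r_k+\varepsilon\le\delta_1$, then iteration $k$ is well defined and*

$$
\|d_k\|+\|\lambda^{k+1}-\lambda^k\|+r_{k+1}\le C(r_k+\varepsilon),\tag{10}
$$

$$
r_k\le C\big(\|d_k\|+|w_{k+1}-w_k|+\ell_k+\varepsilon\big),\tag{11}
$$

$$
W_{k+1}\le W_k-\gamma(r_k^2+\ell_k)+C\varepsilon^2.\tag{12}
$$

*Proof.* The proof has three parts.

(A) *The subproblem.* Write $\phi=\phi(\cdot\,;\lambda^k,z^k)$. By Lemma 3(i), $\nabla\phi(x^*)=O(r_k)$. So the minimizer $\bar x$ of $\phi$ on $B$ satisfies $\|\bar x-x^*\|\le Cr_k$ and is interior.

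On $B$ we have $|\hat\phi-\phi|\le C\alpha_N$ and $\|\nabla\hat\phi-\nabla\phi\|\le C(\alpha_N+\beta_N)$. In particular $\hat\phi>0$, and $x^k$ minimizes $\hat\phi$. Therefore

$$
\gamma\|x^k-\bar x\|^2\le(\phi-\hat\phi)(x^k)-(\phi-\hat\phi)(\bar x)\le C\min\{\alpha_N,(\alpha_N+\beta_N)\|x^k-\bar x\|\}.
$$

It follows that

$$
\|x^k-\bar x\|\le C\varepsilon,\qquad\nabla\phi(x^k)=O(\varepsilon).\tag{13}
$$

The update is a smooth function of $(\lambda^k,\hat c(x^k))$, and it sends $(\pi_k,c(x^*))$ to $(\pi_k,z^*)$. This proves (10).

(B) *Expansions.* Let $\mu\in K$ be any point with

$$
\|\lambda^k-\mu\|+|w_k|+\varepsilon\le\eta.\tag{14}
$$

Evaluate $A,\Gamma,\bar a,\tilde a_i,\omega_i$ at $\mu$. Let $o(1)$ denote quantities that tend to zero uniformly as $\eta\to0$. Let $\mathcal R$ denote any term of norm at most $C(\ell_k+\varepsilon)+o(1)r_k$.

By (10),

$$
e^{w_{k+1}/t}=\sum_{i\in M}\lambda_i^k\exp\big((-\sigma_i+a_i^Td_k+\mathcal R)/t\big)=1+\bar a^Td_k/t+\mathcal R .
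$$

Together with (8), this gives

$$
w_{k+1}=\bar a^Td_k+\mathcal R,\qquad t(\theta^{k+1}_i-\theta^k_i)=\tilde a_i^Td_k+\mathcal R\quad\text{if }\sigma_i=0.\tag{15}
$$

If $\sigma_i>0$, then $\omega_i=0$ and $\lambda_i^{k+1}/\lambda_i^k=e^{-\sigma_i/t}+o(1)$. Thus, for small $\eta$,

$$
\gamma\ell_k\le\ell_{k+1}\le\ell_k,\qquad \lambda_i^{k+1}-\lambda_i^k=\omega_i\tilde a_i^Td_k/t+\mathcal R\quad(i\in I).\tag{16}
$$

Up to $O(\varepsilon)$, the coefficient of $\nabla c_i(x^k)$ in $t\nabla\phi(x^k)$ is $e^{(w_{k+1}-w_k)/t}\lambda_i^{k+1}$ for $i\in M$, and $\lambda_i^{k+1}$ otherwise. Expanding (13) gives

$$
\sum_{i\in I}\lambda_i^{k+1}a_i+Ad_k+\frac{w_{k+1}-w_k}{t}\,\bar a=\mathcal R.\tag{17}
$$

(C) *Descent.* Take $\mu=\pi_k$, so that (14) holds with $\eta=C\delta_1$. Hoffman's bound gives

$$
\operatorname{dist}(\lambda^{k+1},\Lambda)\le C\Big(\Big\|\sum_i\lambda_i^{k+1}a_i\Big\|+\ell_{k+1}\Big).
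$$

By (15)–(17), $r_k$ is therefore at most the right side of (11) plus $o(1)r_k$. This proves (11).

Let $\mathcal R'$ denote any term bounded in absolute value by $o(1)(r_k^2+\ell_k)+C\varepsilon(r_k+\varepsilon)$. The product of $\mathcal R$ with a term $O(r_k+\varepsilon)$ is of this form. The definition of $D$, equation (8) and $\langle\mathbf 1_M,\lambda^{k+1}-\mu\rangle=0$ give

$$
D(\mu,\lambda^{k+1})-D(\mu,\lambda^k)=-D(\lambda^{k+1},\lambda^k)+\frac1t\langle\hat c(x^k),\lambda^{k+1}-\mu\rangle .
$$

An active coordinate contributes $\frac12(\omega_i+o(1))(\theta_i^{k+1}-\theta_i^k)^2$ to $D(\lambda^{k+1},\lambda^k)$, and the other contributions are nonnegative. So (15) yields

$$
D(\lambda^{k+1},\lambda^k)\ge\frac{d_k^T\Gamma d_k}{2t^2}+\mathcal R'.
$$

Next, by $\mu\in\Lambda$, (17) and (15),

$$
\begin{aligned}
\langle\hat c(x^k),\lambda^{k+1}-\mu\rangle&=-\ell_{k+1}+d_k^T\sum_i\lambda_i^{k+1}a_i+\mathcal R'\\
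&=-\ell_{k+1}-d_k^TAd_k-\frac{(w_{k+1}-w_k)w_{k+1}}t+\mathcal R'.
\end{aligned}
$$

Since $D(\pi_{k+1},\lambda^{k+1})\le D(\mu,\lambda^{k+1})$, we obtain

$$
W_{k+1}\le W_k-\frac{d_k^T(\Gamma+2tA)d_k+(w_{k+1}-w_k)^2}{2t^2}-\frac{\ell_{k+1}}t+\mathcal R'.
$$

The matrix $\Gamma+2tA$ is uniformly positive definite on $K$. Now (11), (16) and Young's inequality give (12) for small $\delta_1$. □

Inequality (12) controls the errors in the mean square. The next lemma shows that a small error cannot be followed by a large one while the multiplier moves only a short distance, however many iterations this takes.

**Lemma 7.** *There are $\eta_0,C>0$ with the following property. If $\pi_k\in K$ and $\|\lambda^k-\lambda^i\|+r_k+\varepsilon\le\eta_0$ for $i\le k\le j$, then $r_j\le C(r_i+\varepsilon)$.*

*Proof.* It suffices to prove the conclusion for a fixed $\mu\in K$, assuming that $\pi_k\in K$ and (14) hold for $i\le k\le j$, with $\eta=\eta_\mu$ and $C$ depending on $\mu$. Indeed, finitely many balls with centers $\mu$ and radii $\eta_\mu/2$ cover $K$. One of them contains $\pi_i$, and $\|\lambda^k-\pi_i\|\le C\eta_0$ by Lemma 3.

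Put $\bar r=\max_{i\le k\le j}r_k$. Let $\mathcal E$ denote any term of norm at most $C(r_i+\varepsilon)+o(1)\bar r$, uniformly in $i,j,k$. By (16), $\ell_k\le\ell_i\le Cr_i$. Hence every remainder in (15)–(17) is of type $\mathcal E$.

Let the columns of $Z$ be a basis of $\ker\Gamma$ with $Z^TAZ=\mathrm{Id}$. Let the columns of $Y$ be a basis of the complementary subspace $\{d:Z^TAd=0\}$. Write $d_k=Zd_k'+Yd_k''$. If one of these subspaces is trivial, the corresponding part below is omitted.

(A) *The component $d_k''$.* Subtract two consecutive equations (17). Use (15), (16) and $\sum_l\omega_la_l\tilde a_l^T=\Gamma$. For $i+2\le k\le j$ this gives

$$
(\Gamma+tA+\bar a\bar a^T)d_k-(tA+2\bar a\bar a^T)d_{k-1}+\bar a\bar a^Td_{k-2}=\mathcal E .
$$

Multiply by $Y^T$. Since $\Gamma Z=0$, $\bar a^TZ=0$ and $Y^TAZ=0$, we get a recurrence for $d_k''$ alone. Its coefficients are constant and its leading matrix is positive definite.

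Let $\chi$ be a characteristic root, and let $\zeta\neq0$ be $Y$ times a corresponding complex eigenvector. Put

$$
p_1=\zeta^{H}\Gamma\zeta,\qquad p_2=t\zeta^{H}A\zeta,\qquad p_3=|\bar a^T\zeta|^2,
$$

where $\zeta^H$ is the conjugate transpose. Then

$$
(p_1+p_2+p_3)\chi^2-(p_2+2p_3)\chi+p_3=0 .
$$

We have $p_1>0$ and $p_1+2p_2>0$, hence $p_1+p_2>0$. So the leading coefficient of this real quadratic exceeds its nonnegative constant term. Its values at $1$ and $-1$ are $p_1>0$ and $p_1+2p_2+4p_3>0$. Both roots therefore lie in the open unit disk.

The powers of the companion matrix are thus summable in norm. By (10), the starting values $d_i''$ and $d_{i+1}''$ are $O(r_i+\varepsilon)$. Consequently, for $i\le k\le j$,

$$
d_k''=\mathcal E,\qquad w_{k+1}=\bar a^TYd_k''+\mathcal E=\mathcal E .
$$

(B) *The component $d_k'$.* Put

$$
J=\{l\in I_+:\sigma_l=\mu_l=0\},\qquad b_l=Z^Ta_l,\qquad R_k=\sum_{l\in J}\lambda_l^kb_l .
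$$

By (4), $R_k=Z^T\sum_{l\in I}\lambda_l^ka_l+O(\ell_k)$. In particular $R_i=O(r_i)$. Multiplying (17) by $Z^T$ gives $d_k'=-R_{k+1}+\mathcal E$.

For $l\in J$, the increment $\lambda_l^{k+1}-\lambda_l^k$ has the sign of

$$
t(\theta_l^{k+1}-\theta_l^k)=\tilde a_l^Td_k+\mathcal E=-b_l^TR_{k+1}+\mathcal E .
$$

Lemma 4 applies with $\tau_{kl}=\lambda_l^k-\lambda_l^{k+1}$. It gives $R_{k+1}=\mathcal E$, and hence $d_k'=\mathcal E$, for $i\le k\le j$.

Now (11) yields $\bar r\le C(r_i+\varepsilon)+o(1)\bar r$. For small $\eta$ the last term can be absorbed. □

**Theorem 8.** *There is $\delta_2>0$ such that, if $r_0+\varepsilon\le\delta_2$, the iterations are well defined for as long as $\pi_0,\dots,\pi_j\in K$. For such $j$,*

$$
W_j+r_j+\|d_j\|\le C\Big(\frac1{j+1}+\varepsilon\Big),\qquad r_j\le C\sqrt{r_0+\varepsilon},\tag{18}
$$

$$
\sum_{k=i}^{j}(r_k+\varepsilon)^2\le C\big(W_i+(j-i+1)\varepsilon^2\big)\qquad(0\le i\le j).\tag{19}
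$$

*Proof.* While Lemma 6 applies, (9) and (12) give $W_{k+1}\le W_k-\gamma W_k^2+C\varepsilon^2$. Hence there are constants $C_1\le C_2$ such that

* $W_k\ge C_1\varepsilon$ implies $W_{k+1}\le W_k-\frac\gamma2W_k^2$;
* $W_k<C_1\varepsilon$ implies $W_{k+1}\le C_2\varepsilon$.

Once $W_k\le C_2\varepsilon$, this inequality persists. Until then, $1/W_k$ increases by at least $\gamma/2$ at each step. Therefore

$$
W_k\le\max\{W_0,C_2\varepsilon\},\qquad W_k\le C\big((k+1)^{-1}+\varepsilon\big).\tag{20}
$$

By (10), each new multiplier lies in a fixed bounded set. So (9) and (20) give $r_{k+1}\le C\sqrt{r_0+\varepsilon}$. For small $\delta_2$, induction shows that $r_k+\varepsilon\le\min\{\delta_1,\eta_0/2,1\}$ for $k\le j$. Summing (12) gives (19).

It remains to prove $r_j\le C\Theta$, where $\Theta=(j+1)^{-1}+\varepsilon$. The bound for $d_j$ then follows from (10). Let $\tau\in(0,1/4]$ be a constant to be chosen. If $\Theta\ge\tau/2$, then $r_j\le1\le2\Theta/\tau$.

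Otherwise put $s=\lfloor\tau/\Theta\rfloor$, so that $\tau/(2\Theta)\le s\le(j+1)/4$. By (19) and (20),

$$
\sum_{k=j-s}^{j}(r_k+\varepsilon)^2\le C\Theta,
$$

with $C$ independent of $\tau$. By (10) and the Cauchy–Schwarz inequality,

$$
\sum_{k=j-s}^{j-1}\|\lambda^{k+1}-\lambda^k\|\le C\sqrt{s\Theta}\le C\sqrt\tau .
$$

Fix $\tau$ so that this is at most $\eta_0/2$. Some $i\in[j-s,j]$ satisfies $r_i^2\le C\Theta/s\le2C\Theta^2/\tau$. Lemma 7 now gives $r_j\le C(r_i+\varepsilon)\le C\Theta$. □

We return to Algorithm 5 and denote its error by

$$
E_N^k=\|x_N^k-x^*\|+\operatorname{dist}(\lambda_N^k,\Lambda)+|z_N^k-z^*|.
$$

We speak of the *stable case* if $\Lambda$ is bounded and $\Lambda_t=\Lambda$. Under (f) this holds for all small $t$. Given a deterministic sequence $\bar k_N\to\infty$, convergence *within the budget* $\bar k_N$ means convergence along every sequence of pairs with $N\to\infty$, $k\to\infty$ and $k\le\bar k_N$.

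**Theorem 9.** *Assume (a)–(e), and fix $t>0$ with $\lambda^*\in\Lambda_t$, which holds for all small $t$. For every sufficiently small $\rho>0$ there are $\delta,C>0$ and $\kappa\in(0,1)$ such that the following statements hold whenever $\lambda^0\in\Delta^\circ$ and $\|\lambda^0-\lambda^*\|+|z^0-z^*|\le\delta$.*

(i) *If $\varepsilon_N\le\delta$ and*

$$
k\big(\|P_Ve_N\|+\varepsilon_N^2\big)\le\delta,\tag{21}
$$

*then iterations $0,\dots,k$ of Algorithm 5 are well defined and*

$$
E_N^k\le C\Big(\frac1{k+1}+\varepsilon_N\Big).\tag{22}
$$

*If moreover $\lambda_i^*+\sigma_i>0$ for all $i\in I_+$ (strict complementarity), then $E_N^k\le C(\kappa^k+\varepsilon_N)$.*

(ii) *In the stable case, (i) holds without (21). In particular, with probability one, $E_N^k\to0$ as $N,k\to\infty$ in any manner.*

(iii) *Algorithm 1 converges to $(x^*,\lambda^\infty,z^*)$, where $\lambda^\infty=\Pi(\vartheta^\infty)$ and $\vartheta^\infty=\lim_kP_V\theta^k$. If (g) holds and $\bar k_N/\nu_N\to0$, then with probability one Algorithm 5 converges to the same point within the budget $\bar k_N$.*

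(iv) *Suppose that (g) holds, $\operatorname{Cov}(P_Vc(x^*,\xi))\neq0$ and $\liminf_N\bar k_N/\nu_N>0$. Then, with probability one, $\lambda_N^k$ has no limit within the budget $\bar k_N$.*

(v) *In the stable case, suppose that (g) holds, and let $k_N\to\infty$ be deterministic with $k_N/\sqrt N\to\tau\in[0,\infty)$. Then $\lambda_N^{k_N}$ converges in distribution to $\Pi(\vartheta^\infty+\tau\mathcal Z/t)$, where $\mathcal Z$ is centered Gaussian with covariance $\operatorname{Cov}(c(x^*,\xi))$.*

*Proof.* Let $K_0$ be the intersection of $\Lambda$ with a closed ball about $\lambda^*$. Take the ball so small that $K_0\subset\Lambda_t$, and that $\mu_i\ge\lambda_i^*/2$ for $\mu\in K_0$ and $i\in I_+$. We apply the preceding results with $K=\Lambda$ in the stable case and $K=K_0$ otherwise.

We first compute the drift along $\Lambda$. The definition of $V$ gives $P_V\mathbf 1_M=0$ and $P_Vc(x^*)=0$, and the derivative of $P_Vc$ vanishes at $x^*$. Thus $P_Vc(x^k)=O(\|d_k\|^2)$. Also

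$$
\|(\hat c_N-c)(x^k)-e_N\|\le\min\{\beta_N\|d_k\|,2\alpha_N\}\le\varepsilon_N\|d_k\|+2\varepsilon_N^2 .
$$

Sum (8) and use (10) and (19). If $\pi_0,\dots,\pi_{j-1}\in K$ and $i\le j$, we obtain

$$
\Big\|P_V\Big(\theta^j-\theta^i-\frac{j-i}{t}e_N\Big)\Big\|\le C\big(W_i+(j-i)\varepsilon_N^2\big).\tag{23}
$$

(i) By Lemma 3, $\|\pi_0-\lambda^*\|+W_0\le C\delta$. Suppose that $\pi_0,\dots,\pi_{j-1}\in K_0$ and that $j$ satisfies (21). By (10) and Lemma 3, $\pi_j$ lies in a fixed bounded set. Then (6) and (23) give $\|\pi_j-\pi_0\|\le C\delta$, with $C$ independent of $\delta$. For small $\delta$ it follows that $\pi_j\in K_0$. Induction and Theorem 8 prove (22).

Under strict complementarity, the active coordinates of $\pi_k$ in $I_+$ are bounded away from zero. For small $\delta$ the same holds for $\lambda^k$, by Lemma 3 and the second bound in (18). Hence (7) gives $W_k\le C(r_k^2+\ell_k)$. Now (12) yields $W_{k+1}\le\kappa^2W_k+C\varepsilon_N^2$ for some $\kappa\in(0,1)$. The geometric bound follows from (9) and (10).

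(ii) Here $\pi_k\in K=\Lambda$ for every $k$, so Theorem 8 gives (22) for all $k$. If (21) fails, then $1/k\le2\varepsilon_N/\delta$. For these $k$, (22) implies the geometric bound after enlarging $C$. Finally, $\varepsilon_N\to0$ with probability one.

(iii) For Algorithm 1 the errors vanish, so (21) always holds. By (18) and (23), $P_V\theta^k$ is a Cauchy sequence. Lemma 3 and the continuity of $\Pi$ give $\lambda^k\to\Pi(\vartheta^\infty)$.

Now restore the subscript $N$ for Algorithm 5, and fix a sample path with $\varepsilon_N\to0$. For fixed $i$ we have $(\lambda_N^i,z_N^i)\to(\lambda^i,z^i)$. This follows by induction from (13) and the continuous dependence of the unique minimizer $\bar x$ on $(\lambda,z)$. Hence $\theta_N^i\to\theta^i$.

For pairs $(N,k)$ covered by (i) or (ii), and $i\le k$, (18) and (23) give

$$
\Big\|P_V\Big(\theta_N^k-\frac kte_N\Big)-\vartheta^\infty\Big\|\le\|P_V\theta_N^i-\vartheta^\infty\|+\frac it\|e_N\|+C\Big(\frac1{i+1}+\varepsilon_N+k\varepsilon_N^2\Big).
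$$

Consider any sequence of such pairs with $N,k\to\infty$ and $k\varepsilon_N^2\to0$. Take the upper limit along it, and then let $i\to\infty$. Together with Lemma 3 and (22), this shows that

$$
P_V\theta_N^k-\frac ktP_Ve_N\to\vartheta^\infty,\qquad\lambda_N^k-\Pi(\theta_N^k)\to0.\tag{24}
$$

If $\bar k_N/\nu_N\to0$, then $\bar k_N\varepsilon_N\to0$ with probability one, by (5). So, for large $N$, all pairs within the budget satisfy (21), and $ke_N\to0$. Now (22) and (24) prove (iii).

(iv) Suppose that some vector of $V$ has a nonzero coordinate $i\in I_+$. Then $\mu_i>0$ for some $\mu\in\Lambda$. The entropy has slope $-\infty$ at zero, so the minimizer $\lambda^\infty=\Pi(\vartheta^\infty)$ also has $\lambda^\infty_i>0$. Hence $P_V\theta(\cdot)$ extends continuously to $\lambda^\infty$. Its value there is $\vartheta^\infty$, by (iii). Along the sequences in (24) we therefore have

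$$
\lambda_N^k\to\lambda^\infty\quad\Longleftrightarrow\quad kP_Ve_N\to0.\tag{25}
$$

By (5) and the scalar law of the iterated logarithm, with probability one,

$$
\limsup_N\nu_N\varepsilon_N<\infty,\qquad\limsup_N\nu_N\|P_Ve_N\|>0 .
$$

Fix such a path, and take $k=\lfloor\tau\nu_N\rfloor$ with a sufficiently small $\tau>0$. For large $N$ these pairs lie within the budget and satisfy (21), and $k\varepsilon_N^2\to0$. By (25), $\lambda_N^k$ does not converge to $\lambda^\infty$ along them. Along $k=\lfloor\sqrt{\nu_N}\rfloor$ it does converge to $\lambda^\infty$. So there is no limit within the budget.

(v) By (5), $k_N\varepsilon_N^2\to0$ with probability one, so (24) applies. By the central limit theorem, $k_Ne_N$ converges in distribution to $\tau\mathcal Z$. The continuity of $\Pi$ completes the proof. □

The same estimates cover a single run in which the sample grows.

**Corollary 10.** *In the stable case of Theorem 9, with $\delta$ reduced if necessary, let iteration $k$ use the first $N_k$ observations. On the event $\sup_k\varepsilon_{N_k}\le\delta$, the error at iteration $k$ is at most*

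$$
C\Big(\frac1{k+1}+\max_{\lfloor k/2\rfloor\le l\le k}\varepsilon_{N_l}\Big).
$$

*The probability of this event tends to one as $\min_kN_k\to\infty$. On it, the error tends to zero almost surely whenever $N_k\to\infty$, however slowly.*

*Proof.* By (18), $r_k\le C\sqrt\delta$ for all $k$. For small $\delta$, Theorem 8 can therefore be restarted at iteration $\lfloor k/2\rfloor$, which gives the bound. The other statements follow from $\varepsilon_N\to0$ with probability one. □

*Remark 11.* Assume (g). In the stable case, (5) and (22) give

$$
\sup_{k\ge\sqrt N}E_N^k=O_p(N^{-1/2}).
$$

Under strict complementarity, the range $k\ge\sqrt N$ can be enlarged to $k\ge C\ln N$. Without any constraint qualification, every $k_N\to\infty$ with $k_N=o(\sqrt N)$ gives $E_N^{k_N}=O_p(1/k_N)$. This improves to $O_p(N^{-1/2})$ if strict complementarity holds and $k_N\ge C\ln N$. The sampled problem need not be feasible.

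*Remark 12.* As printed, the independence assumption in [1] concerns all active gradients $\nabla F_i,\nabla G_j,\nabla H_l$. This contradicts the KKT equation, because $\sum_iu_i^*=1$. We read it as linear independence for the epigraph form of (1). Then $\Lambda=\{\lambda^*\}$, and the strict complementarity and second-order assumptions of [1] imply (e) and (f). Theorem 9(ii) thus upgrades the iterated limit in [1] to an unrestricted double limit, with error $O(\kappa^k+\varepsilon_N)$ and no additional moment assumption.

Our formulation differs from [1] in two respects. We restrict Step 2 to a ball, whereas [1] writes it on $\mathbb R^n$ and proves its estimates on a ball. We also let $\delta$ depend on $t$. Example 4 shows that this dependence is necessary.

## 4. Test Examples

The following examples are solved analytically. In all of them $n=1$, $|M|=1$ and $x^*=0$, so that $u=1$. The sample mean is denoted by $\bar\xi_N$.

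*Example 1 (both terms in (22) are needed).* Take $f=x^2/2$ and $g=x$, without noise. This is a stable case with the unique multiplier $v^*=0$. The iterates satisfy

$$
s_kx^k+v^{k+1}=0,\qquad v^{k+1}=v^ke^{x^k/t},\qquad s_k=e^{(z^{k+1}-z^k)/t}\to1 .
$$

Hence $1/v^{k+1}-1/v^k\to1/t$, and $x^k\sim-t/k$. Such a slowdown is known for entropic methods at boundary solutions [18].

For the other term, take $f=(x-\xi)^2/2$ with $\xi$ standard normal and no constraints. For large $N$, $x_N^k=\bar\xi_N$ for every $k$, which is of order $N^{-1/2}$.

*Example 2 (the threshold is also sharp for the primal iterates).* Fix $t$ and $\rho<\sqrt t$. Let $\xi$ be centered normal with standard deviation $s$, and take

$$
f(x,\xi)=t\ln\big(1+x^2/t-x^4/t^2\big),\qquad h(x,\xi)=x^2+\xi .
$$

A constraint of this form appears in [9]. Here $\Lambda=\{1\}\times\mathbb R$, $\Gamma=0$ and $A=2+2y$. Thus (a)–(e) and (g) hold with $y^*=0$.

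Start from $y^0=z^0=0$. As long as the earlier primal iterates vanish, we have $z^k=0$, $y^k=k\bar\xi_N/t$ and

$$
t\hat\phi(x)=\text{const}+\Big(1+\frac{(k+1)\bar\xi_N}{t}\Big)x^2-\frac{x^4}{2t}.
$$

This function is strictly concave in $x^2$, so its minimizers on $B$ lie in $\{0,\pm\rho\}$. If $\bar\xi_N$ is negative and small, the iterate jumps to $\pm\rho$ at an index $(t-\rho^2/2)/|\bar\xi_N|+O(1)$.

With probability one, $\bar\xi_N\to0$ and $\bar\xi_N\le-s/\nu_N$ infinitely often. So $x_N^k$ does not converge to $x^*$ within any budget with $\liminf\bar k_N/\nu_N>t/s$. Since $s$ is arbitrary, no fixed positive multiple of $\nu_N$ is a safe budget for all problems.

*Example 3 (boundedness of $\Lambda$ cannot be dropped in Theorem 9(ii)).* Take $f=x^2/2$ and $h=\xi(x-1)$, with $\xi$ standard normal, $\rho<1$ and $y^0=z^0=0$. Then $\Lambda_t=\Lambda=\{1\}\times\mathbb R$ for every $t$.

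For fixed $N$, the product $y^k\bar\xi_N$ decreases by at least $\bar\xi_N^2(1-\rho)/t$ at each iteration. Also $z^k\ge0$ and $\hat\phi>0$. Hence, with probability one,

$$
t\hat\phi'(x)=xe^{(x^2/2-z^k)/t}+y^k\bar\xi_N+\bar\xi_N^2(x-1)/t
$$

is eventually negative on $B$. Thus $x_N^k=\rho$ for all large $k$. The two iterated limits of $x_N^k$ are $0$ and $\rho$.

*Example 4 ($\delta$ must depend on $t$).* Take $f=x^2-x$ and $g=x$, so that $v^*=1$ and $z^*=0$. The assumptions of [1], read as in Remark 12, hold. For $v^0=1$ and any fixed $z^0>0$, we have $\phi(0)>0$, while for small $t$

$$
\phi(-t)=e^{1+t-z^0/t}-(1-e^{-1})<0 .
$$

So $t\ln\phi$ is unbounded below on its domain, and Step 2 has no solution.

## 5. Conclusions

Near a KKT solution satisfying the strong second-order sufficient condition, the local SAA nonlinear Lagrange algorithm has last-iterate error $O(1/k+\varepsilon_N)$. The bound holds for all $k$ in the stable case, and under (21) without any constraint qualification. With finite second moments and noise parallel to the multiplier set, $\sqrt{N/\ln\ln N}$ is the critical budget for almost sure convergence of the multipliers. Global convergence, and a data-driven stopping rule for problems without a constraint qualification, are not treated here.
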